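\documentclass[letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\tr}{^{\top}}
\newcommand{\opt}{^{\star}}
\newcommand{\gammab}{\gamma_{\sf bw}}
\newcommand{\gammabr}{\gamma_{\sf bw,r}}
\newcommand{\Pib}{\Pi\opt_{\sf bw}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
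\numberwithin{equation}{section}

\title{Bounding the Blackwell Discount Factor via a Single Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em Blackwell discount factor} $\gammab$ of a Markov Decision Process (MDP) is the threshold above which the discounted optimal policies are exactly the Blackwell-optimal ones. Grand-Cl\'ement and Petrik bounded it for every MDP with rational data, using the separation of algebraic numbers. We give a half-page proof of their theorem. Whether an action improves on a policy is decided by the sign of one determinant. Multiplied out, this determinant is a sum of terms $\pm(1-\gamma)^j$, and it is enough to count them. The proof needs no formula for the value functions, no estimate of individual coefficients, and no theorem on the roots of polynomials. It gives $1/(1-\gammab)\le (n+1)\,r_\infty(3m)^n$ for $n$ states, a common denominator $m$, and reward numerators bounded by $r_\infty$, which is stronger than the original bound. The same argument covers robust MDPs.
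\end{abstract}

\section{Introduction}\label{sec:introduction}

In a Markov Decision Process (MDP), a decision maker steers a system through finitely many states and collects a reward at each period \citep{puterman2014markov}. Policies can be ranked in several ways. {\em Discounted optimality} weights the reward of period $t$ by $\gamma^t$, for a fixed $\gamma\in[0,1)$. {\em Average optimality} looks only at the long-run reward per period. {\em Blackwell optimality} asks for discounted optimality at every $\gamma$ near $1$ \citep{blackwell1962discrete}, and it implies average optimality.

The first criterion has the simplest algorithms, so one would like to reduce the other two to it. To this end, \citet{grand2023reducing} define the {\em Blackwell discount factor} $\gammab$, above which discounted and Blackwell optimality coincide. Their main theorem is an explicit upper bound on $\gammab$ that holds for all MDPs with rational data, whatever their chain structure. Its proof estimates the coefficients of a polynomial built from four determinants, and then applies the root separation theorem of \citet{rump1979polynomial}. The goal of this paper is to remove both of these stages.

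Our {\bf main contributions} are the following.

{\em A short proof of the upper bound.} We prove the theorem of \citet{grand2023reducing} with one column operation on one determinant, followed by a count of the terms in its expansion. The proof is self-contained.

{\em A better constant from the same count.} The exponent of the common denominator in the bound drops from $4n^2-2n$ to $n$, where $n$ is the number of states. A second column operation lowers it to the optimal value $n-1$, which was previously reached through the matrix forest theorem \citep{allamigeon2026sharper}.

{\em Robust MDPs.} Changing one row of the determinant gives the corresponding bound for sa-rectangular robust MDPs with polyhedral uncertainty.

We now turn to {\bf related works}. The idea that comparisons between policies stabilize near $\gamma=1$ because they are governed by polynomials is due to \citet{blackwell1962discrete}; \citet{jeroslow1973asymptotic} develops it for parametric linear programs. The closest work, and the simplest earlier argument that we know, is lemma~1 in \citet{gurvich2008computational}, which also appears in \citet{andersson2009complexity}. It concerns average optimality in stochastic games, but its proof bounds $\gammab$ as well. We take from it the expansion in powers of $1-\gamma$ and the principle that the lowest power fixes the sign, which is also the principle behind Cauchy's root bound. \citet{gaubert2025thresholds} obtain better constants from Lagrange's bound and from Mahler measures, and \citet{mukherjee2025howard} treat deterministic MDPs. The strongest bounds that we know are those of \citet{allamigeon2026sharper}, and we do not improve on them. Like these authors and \citet{lu2026polynomial}, we work with Bellman residuals rather than with pairs of policies. Writing a residual as a ratio of determinants is Schur's formula, and bounding a polynomial determinant row by row is also classical \citep[see, e.g.,][]{goldstein1974hadamard}. Our contribution is to combine these two facts, so that a single count replaces the coefficient analysis of the earlier proofs.

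\section{Preliminaries on MDPs}\label{sec:preliminaries}

An MDP $\mcM=(\X,\A,\bm r,\bm P)$ has a set $\X$ of $n$ states and a finite set $\A$ of actions. Playing $a$ in state $s$ earns $r_{sa}\in\R$, and the next state is drawn from the probability vector $\bm P_{sa}\in\R^{\X}$. A {\em policy} is a map $\pi\colon\X\to\A$. We write $\bm r_\pi$ for the vector with entries $r_{s\pi(s)}$, $\bm P_\pi$ for the stochastic matrix with rows $\bm P_{s\pi(s)}\tr$, and $\bm e_s$ for the $s$-th unit vector. For $\gamma\in[0,1)$, the matrix $\bm I-\gamma\bm P_\pi$ has the inverse $\sum_{t\ge0}\gamma^t\bm P_\pi^t$, and the {\em value function} $\bm v^\pi_\gamma$ is the solution of
\begin{equation}\label{eq:evaluation}
(\bm I-\gamma\bm P_\pi)\,\bm v^\pi_\gamma=\bm r_\pi .
\end{equation}

\paragraph{Optimality criteria.} We use the definitions of \citet{grand2023reducing}.

\begin{definition}
A policy $\pi$ is {\em $\gamma$-discounted optimal} if $\bm v^\pi_\gamma\ge\bm v^{\pi'}_\gamma$ componentwise for every policy $\pi'$. It is {\em Blackwell-optimal} if this holds for all $\gamma<1$ close enough to $1$. These policies form the sets $\Pi\opt_\gamma$ and $\Pib$, respectively. The {\em Blackwell discount factor} is
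\[
\gammab=\inf\{\gamma\in[0,1)\mid \Pi\opt_{\gamma'}=\Pib \text{ for all }\gamma'\in(\gamma,1)\}.
\]
\end{definition}

The {\em residual} of a pair $(s,a)$ with respect to $\pi$ is
\[
\Delta^\pi_\gamma(s,a)=r_{sa}+\gamma\bm P_{sa}\tr\bm v^\pi_\gamma-v^\pi_{\gamma,s}.
\]
By \eqref{eq:evaluation}, it is zero when $a=\pi(s)$. The next lemma is the textbook stopping test of policy iteration \citep{howard1960dynamic}. We include its proof for completeness.

\begin{lemma}\label{lem:test}
We have $\pi\in\Pi\opt_\gamma$ if and only if $\Delta^\pi_\gamma(s,a)\le0$ for all $(s,a)\in\X\times\A$.
\end{lemma}
\begin{proof}
For any policy $\pi'$, Equation~\eqref{eq:evaluation} gives $\bm v^{\pi'}_\gamma-\bm v^\pi_\gamma=\sum_{t\ge0}\gamma^t\bm P_{\pi'}^t\bm\delta$, with $\delta_s=\Delta^\pi_\gamma(s,\pi'(s))$. If no residual is positive, this vector is nonpositive. If $\Delta^\pi_\gamma(s,a)>0$, let $\pi'$ play $a$ at $s$ and agree with $\pi$ elsewhere. Then $\bm\delta=\Delta^\pi_\gamma(s,a)\,\bm e_s$, so $v^{\pi'}_{\gamma,s}>v^\pi_{\gamma,s}$.
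\end{proof}

\section{The known upper bound on $\gammab$}\label{sec:known}

In this section, we state the theorem to be proved and describe where the work lies in its existing proofs.

\subsection{Statement}

\begin{assumption}\label{ass:rational}
For some integer $m\ge1$, all the numbers $mP_{sas'}$ and $mr_{sa}$ are integers, and $|mr_{sa}|\le r_\infty$.
\end{assumption}

\begin{theorem}[\citealp{grand2023reducing}, theorem 4.6]\label{th:main}
Under Assumption~\ref{ass:rational}, $\gammab<1-\eta(\mcM)$, where
\[
\eta(\mcM)=\frac{1}{2N^{N/2+2}(L+1)^N},\qquad N=2n-1,\qquad L=2n\,r_\infty\,m^{2n}\,4^n .
\]
\end{theorem}

If $r_\infty<1$, all rewards are zero, so $\gammab=0$ and the theorem holds. We assume $r_\infty\ge1$ from now on.

\subsection{Existing approaches}\label{sec:existing}

The usual route has four stages:
\begin{enumerate}
\item write $v^\pi_{\gamma,s}=p_1/p_2$ and $v^{\pi'}_{\gamma,s}=p_3/p_4$ by Cramer's rule;
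\item bound the coefficients of the determinants $p_1,\dots,p_4$;
\item deduce a bound on the coefficients of $p_1p_4-p_2p_3$;
\item apply a root bound to this polynomial.
\end{enumerate}
\citet{grand2023reducing} carry out the second stage with principal minors, cofactor expansions and Hadamard's inequality, and the fourth with Rump's theorem. \citet{gaubert2025thresholds} refine the coefficient bounds, change the variable, and use Lagrange's bound.

\citet{gurvich2008computational} pass through the same stages quickly, with crude estimates and Cauchy's bound. They obtain $1/(1-\gammab)\le(n!)^2\,2^{2n+3}M^{2n^2}$, where $M$ bounds all numerators and denominators of the data. This grows too fast in the rewards to imply Theorem~\ref{th:main} as it stands, although the estimates can be redone under Assumption~\ref{ass:rational}.

\citet{allamigeon2026sharper} use residuals instead of differences of value functions. They write each residual as a combination of cofactors, control the coefficients with the matrix forest theorem, and apply the bounds of Cauchy and Mahler.

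\section{Upper bound via a single determinant}\label{sec:proof}

\subsection{Main result and proof}

We prove the following statement, which does not presuppose the existence of $\gammab$. Throughout, a {\em sign} is one of $-$, $0$, $+$.

\begin{theorem}\label{th:count}
Under Assumption~\ref{ass:rational}, let $K=(n+1)\,r_\infty\,(3m)^n$. Then $\Pi\opt_\gamma=\Pib$ for every $\gamma\in[1-1/K,1)$.
\end{theorem}

\begin{proof}
Fix a policy $\pi$ and a pair $(s,a)$. We show that $\Delta^\pi_\gamma(s,a)$ has constant sign for $\gamma=1-\eps$ and $0<\eps\le1/K$.

\medskip
{\em Step 1: the residual has the sign of a determinant.} Consider the square matrix of order $n+1$
\[
\bm B=m\begin{pmatrix}\bm I-\gamma\bm P_\pi&\bm r_\pi\\[2pt] \bm e_s\tr-\gamma\bm P_{sa}\tr& r_{sa}\end{pmatrix}.
\]
Subtract from the last column the first $n$ columns, weighted by the entries of $\bm v^\pi_\gamma$. By \eqref{eq:evaluation}, this column becomes $(0,\dots,0,m\Delta^\pi_\gamma(s,a))\tr$. Hence
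\[
\det\bm B=m^{n+1}\det(\bm I-\gamma\bm P_\pi)\,\Delta^\pi_\gamma(s,a).
\]
The factor $\det(\bm I-\gamma\bm P_\pi)$ is positive, since it equals $1$ at $\gamma=0$ and has no zero in $[0,1)$.

\medskip
{\em Step 2: the determinant is a sum of at most $K$ terms $\pm\eps^j$.} Without its last entry, each row of $\bm B$ has the form $m\bm e_i\tr-m\bm P_{ib}\tr+\eps\,m\bm P_{ib}\tr$ for some state $i$ and action $b$. It is thus made of $3m$ terms spread over $n$ entries, namely $m$ copies each of $1$, $-1$ and $\eps$. The last entry is a sum of at most $r_\infty$ terms $\pm1$. Multiply out the Leibniz formula for $\det\bm B$ completely. Each product takes one term from each row, and exactly one of the $n+1$ rows supplies its term from the last column. So there are at most $(n+1)\,r_\infty(3m)^n=K$ products, each of the form $\pm\eps^j$.

\medskip
{\em Step 3: the lowest power decides.} Cancel opposite terms in pairs. If nothing remains, $\det\bm B=0$ for all $\eps$. Otherwise, let $j$ be the least remaining exponent. The terms with exponent $j$ share one sign, and their sum has absolute value at least $\eps^j$. There are fewer than $K$ other terms, so their sum has absolute value less than $K\eps^{j+1}\le\eps^j$. Therefore $\det\bm B$ has that same sign for all $\eps\in(0,1/K]$.

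\medskip
Every residual thus has constant sign on $[1-1/K,1)$. By Lemma~\ref{lem:test}, $\Pi\opt_\gamma$ is the same set throughout this interval, and by definition this set is $\Pib$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $n+1\le2n$ and $3m\le4m^2$, we have $K\le L<1/\eta(\mcM)$. Hence $\gammab\le1-1/K<1-\eta(\mcM)$.
\end{proof}

\subsection{Discussion}

The proof of Theorem~\ref{th:main} is now complete, and nothing below is needed for it.

\paragraph{Difference from the existing proofs.}
The first and third stages of Section~\ref{sec:existing} are gone, because we never solve for a value function and so have no denominators to clear. The entries of $\bm B$ are read directly from the MDP, and the second stage reduces to the fact that probabilities sum to one. In Step~2 we record neither the degree of the polynomial nor which terms belong to which power of $\eps$. This is why no factorials or binomial coefficients appear. Step~3 is the part that we share with \citet{gurvich2008computational}, and the number of terms is all that it requires.

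\begin{remark}
Lemma~\ref{lem:test}, which \citet{gurvich2008computational} do not use, serves only to make the determinant smaller. To argue straight from the definition of $\Pi\opt_\gamma$, replace $\bm B$ by
\[
\begin{pmatrix}m(\bm I-\gamma\bm P_\pi)&\bm 0&m\bm r_\pi\\ \bm 0&m(\bm I-\gamma\bm P_{\pi'})&m\bm r_{\pi'}\\ \bm e_s\tr&-\bm e_s\tr&0\end{pmatrix}.
\]
The column operation of Step~1, with weights $(\bm v^\pi_\gamma,\bm v^{\pi'}_\gamma)$, shows that this determinant has the sign of $v^{\pi'}_{\gamma,s}-v^\pi_{\gamma,s}$. The count of Step~2 gives at most $4n\,r_\infty(3m)^N$ terms. As $L\ge2n\,r_\infty\cdot3m$, this is at most $2L^N<1/\eta(\mcM)$, and Step~3 yields Theorem~\ref{th:main} again.
\end{remark}

\paragraph{Quality of the bound.}
The count is crude, but it loses little. One more column operation gives the dependence on $m$ and on the rewards found by \citet{allamigeon2026sharper}, whose dependence on $n$ is better than ours.

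\begin{proposition}\label{prop:sharper}
Theorem~\ref{th:count} also holds with $K'=n(n+1)\,r_\infty(3m)^{n-1}$ in place of $K$.
\end{proposition}
\begin{proof}
The first $n$ columns of $\bm B$ add up to $m\eps\bm 1$, where $\bm 1$ is the all-ones vector. So $\det\bm B=m\eps\det\bm B'$, where $\bm B'$ is $\bm B$ with its first column replaced by $\bm 1$. In each product of the expansion of $\det\bm B'$, one row supplies the $1$ of the first column, another supplies one of at most $r_\infty$ terms of the last column, and each of the other $n-1$ rows supplies one of at most $3m$ terms. There are thus at most $K'$ products, and we conclude as before.
\end{proof}

The next example shows that Proposition~\ref{prop:sharper} is tight up to a factor depending only on $n$. Lower bounds of this kind are already known \citep{boros2013discounted,allamigeon2026sharper}.

\begin{example}
Let $n,m\ge2$, let $r_\infty$ be a positive integer, and let $\X=\{1,\dots,n\}$. State $n$ is absorbing, with reward $1/m$. In a state $i<n$, the action {\em go} has reward $-r_\infty/m$ and leads to $i+1$ with probability $1/m$, and to state $1$ otherwise. The only choice is in state $1$, where the action {\em stay} is a loop with reward $0$.

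Start in state $1$. Staying has value $0$. Going has value $\bigl(x-r_\infty(1-x)\bigr)/\bigl(m(1-\gamma)\bigr)$, where $x=\E[\gamma^T]$ and $T$ is the time needed to reach $n$. This value is positive for $\gamma$ near $1$, so going is the Blackwell-optimal choice. Now $T$ is at least the number of visits to state $1$, which is geometric with parameter $q=m^{1-n}$. Hence $x\le q\gamma/(1-\gamma+q\gamma)$, that is, $x/(1-x)\le q\gamma/(1-\gamma)$. At $\gamma=1-q/r_\infty$, the right-hand side is less than $r_\infty$, so going has negative value and is not optimal. Therefore $\gammab\ge1-1/(r_\infty m^{n-1})$.
\end{example}

\section{The case of robust MDPs}\label{sec:robust}

In an sa-rectangular robust MDP, an adversary picks each vector $\bm P_{sa}$ in a set $\U_{sa}$ of probability vectors. We take $\U_{sa}$ to be a polytope with vertex set $V_{sa}$, and we write $\U=\prod_{s,a}\U_{sa}$. Let $\bm v^{\pi,\bm P}_\gamma$ be the value function of $\pi$ under $\bm P\in\U$. Policies are compared through their worst-case values $v^{\pi,\U}_{\gamma,s}=\min_{\bm P\in\U}v^{\pi,\bm P}_{\gamma,s}$. Robust discounted optimality, robust Blackwell optimality and the factor $\gammabr$ are defined from these values as in Section~\ref{sec:preliminaries}.

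We use the robust Bellman equations of \citet{iyengar2005robust}. They state that, for $\gamma\in[0,1)$, the vector $\bm v^{\pi,\U}_\gamma$ and the componentwise maximum $\max_\pi\bm v^{\pi,\U}_\gamma$ are, respectively, the unique solutions of
\begin{align}
v_s&=\min_{\bm p\in\U_{s\pi(s)}}\bigl(r_{s\pi(s)}+\gamma\bm p\tr\bm v\bigr), &&s\in\X,\label{eq:robust-evaluation}\\
v_s&=\max_{a\in\A}\min_{\bm p\in\U_{sa}}\bigl(r_{sa}+\gamma\bm p\tr\bm v\bigr), &&s\in\X.\label{eq:robust-optimality}
\end{align}
The following result contains theorem~5.4 of \citet{grand2023reducing}.

\begin{theorem}
If Assumption~\ref{ass:rational} holds with the same $m$ at every vertex $\bm P$ of $\U$, then $\gammabr\le1-1/K<1-\eta(\mcM)$.
\end{theorem}
\begin{proof}
For a policy $\pi$, a vertex $\bm P$ of $\U$ and $\bm p\in V_{sa}$, let
\[
\Delta(s,a,\bm p)=r_{sa}+\gamma\bm p\tr\bm v^{\pi,\bm P}_\gamma-v^{\pi,\bm P}_{\gamma,s}.
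\]
Steps~1 to~3, with $\bm p$ in place of $\bm P_{sa}$ in the last row of $\bm B$, show that this number has constant sign for $\gamma\in[1-1/K,1)$.

The policy $\pi$ is robust $\gamma$-discounted optimal exactly when \eqref{eq:robust-evaluation} and \eqref{eq:robust-optimality} have a common solution. The minima in these equations are attained at vertices, so the solution of \eqref{eq:robust-evaluation} is $\bm v^{\pi,\bm P}_\gamma$ for some vertex $\bm P$. Thus $\pi$ is robust $\gamma$-discounted optimal if and only if some vertex $\bm P$ satisfies
\[
\min_{\bm p\in V_{s\pi(s)}}\Delta(s,\pi(s),\bm p)=0=\max_{a\in\A}\min_{\bm p\in V_{sa}}\Delta(s,a,\bm p)\qquad\text{for all }s\in\X.
\]
This condition depends only on the signs of the numbers $\Delta(s,a,\bm p)$. The set of robust discounted optimal policies is therefore constant on $[1-1/K,1)$, and so it is the set of robust Blackwell-optimal policies.
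\end{proof}

\section{Conclusion}

The upper bound on the Blackwell discount factor follows from counting the terms of one determinant, both for MDPs and for robust MDPs with polyhedral sa-rectangular uncertainty. For a fixed number of states, the count gives the right order in the denominator and in the rewards. It ignores all cancellation, so it is wasteful as the number of states grows. In particular, it does not recover the subexponential bounds known for deterministic instances \citep{mukherjee2025howard,gaubert2025thresholds}. It would be interesting to find equally short proofs of those bounds.

\end{document}
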